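\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathrm{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pf}{\noindent\textbf{Proof: }}
\newcommand{\e}{\hfill$\blacksquare$\medskip}
\allowdisplaybreaks
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}
\title{An Entropy Jump Inequality for Symmetric KL-divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much the symmetric KL-divergence $d(\cdot,G)$ from a standard Gaussian can grow when independent real random variables of mean $0$ and variance $1$ are added. For $\sum a_i^2=1$ we prove that $d(\sum a_iX_i,G)\le C\sum|a_i|\,d(X_i,G)$, which is sharp up to the absolute constant $C$ for every choice of weights. For a normalized i.i.d.\ sum $W_n$, the worst growth factor thus has order $\sqrt n$, although it is at most $1$ for one half of $d$ and exactly $n$ for the other. More precisely, for all $n\ge1$ and $\delta>0$, the supremum of $d(W_n,G)$ subject to $d(X_1,G)\le\delta$ is within absolute constant factors of $\sqrt n\,\ln\big(1+(e^{2\delta/3}-1)/\sqrt n\big)$.
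\end{abstract}
\end{frontmatter}

\section{Introduction}

Call a real random variable \emph{standardized} if it has mean $0$ and variance $1$. For independent and identically distributed (i.i.d.) standardized variables $X_1,X_2,\dots$, the Central Limit Theorem (CLT) says that
\[
W_n=\frac{X_1+\cdots+X_n}{\sqrt n}
\]
converges in law to a standard Gaussian variable $G$. It does not say whether $W_n$ can first move away from $G$. This paper determines how far it can move in symmetric KL-divergence.

\subsection{Entropy Jump Inequality}

\begin{definition}
For random variables with laws $P_X,P_Y$, put $\KL(X\|Y)=\int\ln(dP_X/dP_Y)\,dP_X$ if $P_X\ll P_Y$, and $\KL(X\|Y)=\infty$ otherwise. We use the same notation for densities.
\end{definition}

If $X$ is standardized with density $p$ and entropy $h(X)=-\int p\ln p$, then $\KL(X\|G)=h(G)-h(X)$. This divergence never grows along the CLT.

\begin{lemma}[\cite{Stam,Lieb,ABBN}]\label{SS}
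If $X_1,\dots,X_n$ are independent and standardized and $\sum a_i^2=1$, then
\begin{equation}\label{jump}
\KL\Big(\sum_ia_iX_i\Big\|G\Big)\le\sum_ia_i^2\,\KL(X_i\|G).
\end{equation}
In the i.i.d.\ case, $\KL(W_n\|G)$ is nonincreasing in $n$.
\end{lemma}

Inequality \eqref{jump} is the entropy jump, or Shannon--Stam, inequality. Barron (1986) \cite{Barron} proved that $\KL(W_n\|G)\to0$ once it is finite. Bobkov, Chistyakov and G\"otze (2013, 2014) \cite{BCG13,BCG14} obtained the rate $O(1/n)$ if also $\E X_1^4<\infty$.

Stronger divergences behave differently. R\'enyi divergences of order greater than $1$ can grow linearly in $n$ \cite{BCG19}. Delplancke and Miclo (2017) \cite{DM} proved an analogue of \eqref{jump} for the $\chi^2$-distance, for a class of summands whose density relative to the Gaussian is a polynomial. See \cite{survey} for a survey.

\subsection{Symmetric KL-divergence}

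\begin{definition}
The symmetric KL-divergence is $d(X,Y)=\KL(X\|Y)+\KL(Y\|X)$. We abbreviate
\[
D(X)=\KL(X\|G),\qquad R(X)=\KL(G\|X),\qquad d(X)=D(X)+R(X).
\]
\end{definition}

Yao and Liu (2024) \cite{YL} studied the CLT in this divergence. They obtained the rate $O(\ln n/\sqrt n)$ for independent summands with bounded Fisher information and bounded moments of some order above $4$, when a fixed proportion, greater than $1/4$, of the densities have a common Gaussian lower bound. They also gave the rate $O(1/n)$ under an additional sub-Gaussian condition. Their paper recalls the entropy jump inequality, and points out that $R$ is difficult because it is not a difference of entropies. This suggests a question: \emph{what replaces \eqref{jump} for $d$?}

The only bound we know that uses the divergences of the summands alone comes from data processing:
\begin{equation}\label{DP}
R\Big(\sum_ia_iX_i\Big)\le\sum_iR(X_i).
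\end{equation}
It gives $d(W_n)\le n\,d(X_1)$. For $R$ by itself the factor $n$ cannot be lowered (Proposition \ref{reverse}). For $d$, the correct weights are the geometric means of those in \eqref{jump} and \eqref{DP}.

\begin{theorem}\label{T1}
There is an absolute constant $C$ such that the following hold for independent standardized variables with finite $d$.
\begin{enumerate}
\item[(a)] If $a^2+b^2=1$, then $d(aX+bY)\le d(X)+C|b|\,d(Y)$.
\item[(b)] If $\sum a_i^2=1$, then
\begin{equation}\label{main}
d\Big(\sum_{i=1}^na_iX_i\Big)\le C\sum_{i=1}^n|a_i|\,d(X_i).
\end{equation}
\item[(c)] For each fixed choice of weights, \eqref{main} is false with any constant less than $1$. For every $n$, the supremum of $d(W_n)/d(X_1)$ over i.i.d.\ summands with $0<d(X_1)<\infty$ lies in $[\sqrt n,C\sqrt n]$.
\end{enumerate}
\end{theorem}

In particular $d(W_2)>d(W_1)$ can occur. If $d(X_1)$ is prescribed, the growth cannot continue indefinitely, and our second theorem describes where it stops. Let
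\[
\mathcal S(n,\delta)=\sup\{d(W_n):\ X_1\text{ is standardized and }d(X_1)\le\delta\}.
\]

\begin{theorem}\label{T2}
There are absolute constants $c,C>0$ such that, for all $n\ge1$ and $\delta>0$,
\[
c\,\Psi(n,\delta)\le\mathcal S(n,\delta)\le C\,\Psi(n,\delta),\qquad
\Psi(n,\delta):=\sqrt n\,\ln\Big(1+\frac{e^{2\delta/3}-1}{\sqrt n}\Big).
\]
The lower bound holds even if $X_1$ is restricted to mixtures of at most three centered Gaussian laws.
\end{theorem}

Thus $\sup_nd(W_n)\le C(e^{2d(X_1)/3}-1)$, and the exponent $2/3$ is optimal. The mixtures in the lower bound satisfy all the assumptions of \cite{YL}. The proof also compares $d$ with the usual divergence.

\begin{theorem}\label{T3}
For i.i.d.\ standardized summands with $d(X_1)<\infty$ and all $n\ge20$,
\[
d(W_n)\le Ce^{2d(X_1)/3}\,D(W_{\lfloor n/20\rfloor}),
\]
where $C$ is absolute. The exponent $2/3$ cannot be decreased.
\end{theorem}

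For i.i.d.\ summands with $d(X_1)<\infty$, the results of \cite{Barron,BCG13} quoted above therefore pass to $d$. We do not determine the best absolute constants in these theorems.

\textbf{Paper outline:} Section \ref{S2} presents the tools. Section \ref{S3} proves Theorem \ref{T1}(a),(b). Section \ref{S4} proves the upper bounds in Theorems \ref{T2} and \ref{T3}. All the lower bounds are proved in Section \ref{S5}. The appendix proves a local estimate for the density of $W_n$.

\section{Basic Ideas}\label{S2}

\subsection{Standard Tools}

The letters $c,C$ denote positive absolute constants that may change from line to line, and $\phi$ is the density of $G$. For $X$ with density $p$, the Hellinger distance $H(X)$ satisfies
\begin{equation}\label{Hell}
H(X)^2:=\int(\sqrt p-\sqrt\phi)^2\le\min\{2,D(X),R(X)\}.
\end{equation}
We use the convexity, chain rule, data processing inequality and weak lower semicontinuity of $\KL$. We also use the Donsker--Varadhan inequality
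\begin{equation}\label{DV}
\KL(X\|Y)\ge\E g(X)-\ln\E e^{g(Y)}\qquad\text{if }\E|g(X)|<\infty.
\end{equation}
See \cite{DE} for these properties of $\KL$.

\subsection{Reversed KL-divergence in Kernel Form}

As in \cite{DM}, we view the addition of one summand as a Markov step $u\mapsto au+bY$. In general this step does not preserve the Gaussian law. We change the law of $Y$, depending on $u$, so that it does.

\begin{lemma}\label{kernel}
Let $X,Y$ be independent, and let $Y$ have density $p$. Suppose $(U,Z)$ has density $\phi(u)q_u(z)$, where each $q_u$ is a probability density, and $aU+bZ$ is standard Gaussian. Then
\[
R(aX+bY)\le R(X)+\int\KL(q_u\|p)\phi(u)\,du.
\]
\end{lemma}
\pf By the chain rule, the right side is $\KL((U,Z)\|(X,Y))$. Apply data processing to $(u,z)\mapsto au+bz$. \e

Minimizing the integral over $q$ is a Schr\"odinger problem \cite{Leonard}. We only need one good competitor, which we construct in Section \ref{S3}. It gives the following result.

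\begin{proposition}\label{step}
Let $X,Y$ be independent, with $R(X)<\infty$. Let $Y$ be standardized, with density $p=f\phi$ and $d(Y)<\infty$. Put
\[
L(\theta)=\E\ln\Big(1+\frac{\theta}{f(G)}\Big),\qquad\theta>0.
\]
If $a,b>0$ and $a^2+b^2=1$, then
\[
R(aX+bY)\le R(X)+Cb\,\min\{d(Y),\,1+L(b)\}.
\]
\end{proposition}

We will use the elementary bounds
\begin{equation}\label{Lscale}
R(Y)\le L(\theta)+\ln(1/\theta),\qquad L(s\theta)\le L(\theta)+\ln s\quad(s\ge1).
\end{equation}

\subsection{A Tail Property of the Density of $W_n$}

In the rest of this section the summands are i.i.d.\ and standardized, with $d(X_1)<\infty$. Let $p_n$ be the density of $W_n$ given by the convolution integral, and put $B_n=\max_{j\le n}R(W_j)$. A doubly exponential lower bound on $p_n$ is central to \cite[Property 2.1]{YL}. A bound of that form follows from finiteness of $R$ alone.

\begin{lemma}\label{tail}
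For $n\ge2$, $x\in\R$ and $t\ge0$,
\begin{align}
\ln\frac{\phi(x)}{p_n(x)}&\le C(1+B_n)e^{3x^2/8},\label{tail1}\\
\int_{|x|>t}\phi\,\ln^+\frac{\phi}{p_n}&\le C(1+B_n)e^{-t^2/8}.\label{tail2}
\end{align}
\end{lemma}
\pf Use blocks of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ to write $W_n=c_1U_1+c_2U_2$. Here $U_1,U_2$ are independent normalized sums with densities $f_1\phi,f_2\phi$, and $1/3\le c_i^2\le2/3$. An orthogonal change of variables gives
\[
\frac{p_n(x)}{\phi(x)}=\int f_1(c_1x+c_2y)f_2(c_2x-c_1y)\phi(y)\,dy.
\]
Keep only $0\le y\le1$, where $\phi(y)\ge\phi(1)$ and both arguments have modulus at most $\rho=\sqrt{2/3}\,|x|+1$. Jensen's inequality gives
\[
\ln\frac{\phi(x)}{p_n(x)}\le C+\frac{\sqrt3}{\phi(\rho)}\sum_{i=1}^2\int\phi\,\ln^+\frac1{f_i}.
\]
Each integral equals $R(U_i)+\int\phi\ln^+f_i\le B_n+1$. Since $\rho^2/2\le3x^2/8+C$, we get \eqref{tail1}. Integration gives \eqref{tail2}. \e

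\subsection{A Local Lower Bound}

Most of the variance of $X_1$ may come from very rare large values, which do not help $W_n$ to cover a bounded interval. The relevant quantity is therefore the truncated variance
\begin{equation}\label{v}
v=\E\min\{(X_1-X_2)^2/4,\,1\}\in(0,1/2].
\end{equation}

\begin{lemma}\label{local}
If $t:=v\sqrt n/64\ge1$, then
\[
-\ln p_n(x)\le C\,\frac{1+x^2}{v}+C\,\frac{1+R(X_1)}{\sqrt v}\qquad\text{for }|x|\le t.
\]
\end{lemma}
The proof is in \ref{App}.

\section{The Proof of Theorem \ref{T1}(a),(b)}\label{S3}

We first prove Proposition \ref{step}. Put $\beta=b/a$ and $H=H(Y)$. If $\beta>1/16$, then $b>1/17$, and the proposition follows from \eqref{DP} and \eqref{Lscale}. So assume $\beta\le1/16$, in which case $\beta\le2b$.

\subsection{Truncation}

Define
\[
\tilde p(z)=\begin{cases}p(z),&|z|\le1/\beta,\\ \min\{p(z),e^{z^2/4}\phi(z)\},&|z|>1/\beta,\end{cases}
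\]
and put
\[
m=\int(p-\tilde p),\qquad\hat p=\tilde p+m\phi,\qquad\nu=\hat p-\phi.
\]
Then $\hat p$ is a probability density, $\int\nu=0$, and
\begin{equation}\label{cut}
0\le p-\tilde p\le(p-\phi)^+1_{\{|z|>1/\beta\}}.
\end{equation}
On $\{p>\tilde p\}$ we have $\ln f\ge1/(4\beta^2)$. Also $d(Y)=\int(p-\phi)\ln f$ has a nonnegative integrand. These facts and Chebyshev's inequality give
\begin{equation}\label{m}
m\le4\beta^2d(Y),\qquad m\le\beta^2.
\end{equation}

Since $p$ and $\phi$ have the same mass and the same second moment,
\begin{align}
\int(1+z^2)|p-\phi|&=2\int(1+z^2)(\phi-p)^+\notag\\
&\le4\int(1+z^2)\sqrt\phi\,|\sqrt\phi-\sqrt p|\le CH.\label{wTV}
\end{align}
By \eqref{cut}, \eqref{wTV} and $\E Y=0$,
\begin{equation}\label{mean}
m\le C\beta^2H,\qquad\Big|\int z\nu(z)\,dz\Big|=\Big|\int z(p-\tilde p)\Big|\le C\beta H.
\end{equation}

We claim that
\begin{equation}\label{mom}
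\int(1+z^2)e^{2\beta\ell|z|}|\nu(z)|\,dz\le CHe^{\ell^2/16}\qquad(\ell\ge0).
\end{equation}
Use $|\nu|\le|\tilde p-\phi|+m\phi$. On $|z|\le1/\beta$, the first term contributes at most $CHe^{2\ell}$ by \eqref{wTV}. On $|z|>1/\beta$, the number $\tilde p(z)$ lies between $p(z)$ and $\phi(z)$ and is at most $e^{-z^2/4}$, so
\[
|\tilde p-\phi|\le2e^{-z^2/8}|\sqrt p-\sqrt\phi|.
\]
As $4\beta\ell|z|\le(z^2+\ell^2)/8$, the Cauchy--Schwarz inequality bounds this contribution by $CHe^{\ell^2/16}$. The term $m\phi$ satisfies the same bound by \eqref{mean}. This proves \eqref{mom}.

\subsection{Restoring the Gaussian Law}

Let $A\ge1$ be a constant to be fixed below. Until then, no constant depends on $A$. Put
\[
\lambda(u)=\frac{A\beta e^{u^2/4}}{1+A\beta e^{u^2/4}},\qquad w(u)=(1-\lambda(u))\phi(u).
\]
Given $U=u$, our first attempt draws $Z$ from $\phi$ with probability $\lambda(u)$ and from $\hat p$ otherwise. The density of $U+\beta Z$ then differs from the Gaussian density of variance $1+\beta^2$ by
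\[
r(x)=\int w(x-\beta z)\nu(z)\,dz.
\]
We estimate $r$ and its primitive $F(x)=\int_{-\infty}^xr$.

The function $w$ is even and $(\ln w)'(u)=-u(1+\lambda(u)/2)$. So $w$ decreases in $|u|$, and $|(\ln w)'(u)|\le2|u|$. With $\ell=1+|x|$, it follows that for all $s\in\R$,
\begin{equation}\label{w}
w(x+s)\le e^{2|sx|}w(x),\qquad|w'(x+s)|\le2\ell e^{2\ell|s|}w(x).
\end{equation}
Let $\Omega(x)=\int_{-\infty}^xw$. Since $\int\nu=0$,
\begin{align*}
r(x)&=\int[w(x-\beta z)-w(x)]\nu(z)\,dz,\\
F(x)&=\int[\Omega(x-\beta z)-\Omega(x)+\beta zw(x)]\nu(z)\,dz-\beta w(x)\int z\nu(z)\,dz.
\end{align*}
Taylor's formula, together with \eqref{mean}, \eqref{mom} and \eqref{w}, yields
\begin{equation}\label{rF}
|r(x)|+\frac{|F(x)|}{\beta}\le C\beta H\ell e^{\ell^2/16}w(x)\le C\beta He^{x^2/8}w(x).
\end{equation}

We now cancel $r$ exactly, using only values $|z|<1$. Define
\[
k(u,z)=\Big[\frac{F(u+\beta)}{\beta}-r(u+\beta z)\Big]1_{(0,1)}(z)-\frac{F(u)}{\beta}1_{(-1,0)}(z).
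\]
Then
\begin{equation}\label{marg}
\int k(u,z)\,dz=0,\qquad\int k(x-\beta z,z)\,dz=-r(x).
\end{equation}
The first identity holds because $\int_0^1r(u+\beta z)\,dz=(F(u+\beta)-F(u))/\beta$. The second holds because $\int_0^1F(x+\beta(1-z))\,dz=\int_{-1}^0F(x-\beta z)\,dz$.

By \eqref{w}, $e^{(u+s)^2/8}w(u+s)\le Ce^{u^2/4}w(u)$ for $|s|\le1$. Also $\phi(z)\ge\phi(1)$ on the support of $k$. Hence \eqref{rF} gives an absolute constant $C_1\ge1$ with
\[
|k(u,z)|\le C_1\beta He^{u^2/4}w(u)\phi(z)=\frac{C_1}{A}H\lambda(u)\phi(u)\phi(z).
\]
Fix $A=2C_1$, and set
\[
g_u(z)=\frac{k(u,z)}{\lambda(u)\phi(u)\phi(z)},\qquad
q_u=(1-\lambda(u))\hat p+\lambda(u)(1+g_u)\phi.
\]
We have $|g_u|\le H/2\le1$ and $\int g_u\phi=0$, so $q_u$ is a probability density. Moreover,
\[
\phi(u)q_u(z)=\phi(u)\phi(z)+w(u)\nu(z)+k(u,z).
\]
If $(U,Z)$ has this density, then \eqref{marg} shows that $U+\beta Z$ is centered Gaussian with variance $1+\beta^2=a^{-2}$. Thus $aU+bZ$ is standard Gaussian, and Lemma \ref{kernel} applies.

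\subsection{The Remaining Proof}

We bound $I:=\int\KL(q_u\|p)\phi(u)\,du$ in two ways, and then iterate.

\begin{enumerate}
\item \emph{The bound by $d(Y)$.} Convexity, $\tilde p\le p$ and \eqref{m} give
\[
\KL(\hat p\|p)\le-(1-m)\ln(1-m)+mR(Y)\le m+mR(Y)\le5\beta^2d(Y).
\]
Next write $\ln(1/f)=\psi+2(1-\sqrt f)$. Then $\psi\ge0$, $\int2(1-\sqrt f)\phi=H^2$ and $\int\psi\phi=R(Y)-H^2$. Therefore
\[
\int(1+g_u)\phi\ln\frac1f\le2(R(Y)-H^2)+H^2+2\|g_u\|_\infty H\le2R(Y).
\]
Also $\int(1+g_u)\phi\ln(1+g_u)\le\int g_u^2\phi\le R(Y)$. So $\KL((1+g_u)\phi\|p)\le3R(Y)$. Since $\int\lambda\phi\le A\beta\,\E e^{G^2/4}=\sqrt2A\beta$, convexity gives
\[
I\le5\beta^2d(Y)+3\sqrt2A\beta R(Y)\le Cb\,d(Y).
\]

\item \emph{The bound by $1+L(b)$.} We have $q_u\le p+(m+2\lambda(u))\phi\le p+\theta\phi$, where $\theta=6Abe^{u^2/4}$. By \eqref{Lscale},
\begin{align*}
\KL(q_u\|p)&\le\int(p+\theta\phi)\ln(1+\theta/f)\le\theta(1+L(\theta))\\
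&\le Cbe^{u^2/4}(1+u^2+L(b)).
\end{align*}
Hence $I\le Cb(1+L(b))$. This completes the proof of Proposition \ref{step}.

\item \emph{Part (a).} Changing the sign of a variable does not change $d$, and the case $ab=0$ is trivial. So take $a,b>0$, and add \eqref{jump} to Proposition \ref{step}.

\item \emph{Part (b).} We may assume that all $a_i>0$. Order the summands so that $d(X_i)/a_i$ is nondecreasing. Put $t_0=0$ and $t_j=\sum_{i\le j}a_i^2$, and let $\rho(t)=d(X_j)/a_j$ on $(t_{j-1},t_j]$. Apply (a) successively to $t_j^{-1/2}\sum_{i\le j}a_iX_i$, with $b=a_j/\sqrt{t_j}$. This gives
\[
d\Big(\sum_ia_iX_i\Big)\le C\sum_j\frac{a_jd(X_j)}{\sqrt{t_j}}\le C\int_0^1\frac{\rho(t)}{\sqrt t}\,dt\le2C\int_0^1\rho(t)\,dt.
\]
The last step is Chebyshev's integral inequality, since $\rho$ is nondecreasing and $t^{-1/2}$ is decreasing. Finally, $\int_0^1\rho=\sum_ja_jd(X_j)$. \e
\end{enumerate}

\section{The Proof of the Upper Bounds in Theorems \ref{T2} and \ref{T3}}\label{S4}

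Let the summands be i.i.d.\ and standardized, with density $f\phi$ and $d(X_1)\le\delta$. Define $L$ as in Proposition \ref{step}, with $Y=X_1$. Put
\[
y=\frac{e^{2\delta/3}}{\sqrt n},\qquad\kappa=\sqrt n\min\{1,y\},\qquad\eta=\ln^+y,\qquad\Lambda=\kappa+\sqrt n\,\eta.
\]
Then
\begin{equation}\label{par}
1\le\kappa\le\sqrt n,\qquad\ln\kappa+\eta=2\delta/3,\qquad\Lambda\le e^{2\delta/3}.
\end{equation}
Write $\asymp$ for equality up to absolute constant factors. Since $\min\{1,y\}+\ln^+y\asymp\ln(1+y)$ and $2\delta/3\le\Psi\le e^{2\delta/3}-1$, we have
\begin{equation}\label{Psi}
\Psi(n,\delta)\asymp\Lambda\quad(\delta\ge1),\qquad\Psi(n,\delta)\asymp\delta\quad(\delta\le1).
\end{equation}

\subsection{The Exponent $2/3$}

A small truncated variance $v$ costs about $\ln(1/v)$ in $R$ and $\frac12\ln(1/v)$ in $D$. The next lemma adds these costs.

\begin{lemma}\label{exp}
For every $\theta>0$, $L(\theta)\le\delta+\frac32\ln(v+\theta)+C$. In particular, $1/v\le Ce^{2\delta/3}$.
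\end{lemma}
\pf By \eqref{v} and Fubini's theorem, there is $\mu\in\R$ such that $\omega(x)=\min\{(x-\mu)^2,1\}$ satisfies $\E\omega(X_1)\le4v$. Since $\phi$ is bounded, $\E\ln(1/\omega(G))\le C$. By Jensen's inequality,
\begin{align*}
L(\theta)&=R(X_1)+\E\ln\big[(f(G)+\theta)\omega(G)\big]+\E\ln\frac1{\omega(G)}\\
&\le R(X_1)+\ln(4v+\theta)+C.
\end{align*}
Also $\E e^{-\omega(G)/v}\le\sqrt{v/2}+e^{-1/v}\le2\sqrt v$. So \eqref{DV} with $g=-\omega/v$ gives $D(X_1)\ge\frac12\ln(1/v)-5$, and hence $R(X_1)\le\delta+\frac12\ln v+5$. This proves the first claim. For the second, use $L\ge0$ and let $\theta\to0$. \e

\subsection{The Bound $d(W_n)\le C\Lambda$}

Put $t=v\sqrt n/64$. Lemma \ref{exp} gives $L(n^{-1/2})\le C(1+\eta+t)$. Start from $R(W_1)\le L(1)$ and apply Proposition \ref{step} with $b=j^{-1/2}$ at step $j$. By \eqref{Lscale},
\begin{equation}\label{Bn}
B_n\le C\sum_{j=1}^n\frac{1+L(n^{-1/2})+\frac12\ln(n/j)}{\sqrt j}\le C\sqrt n\,(1+\eta+t).
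\end{equation}

\begin{enumerate}
\item If $t<1$, then $\sqrt n<64/v\le Ce^{2\delta/3}$, so $\sqrt n\le C\kappa$. Thus \eqref{Bn} gives $R(W_n)\le C\Lambda$.

\item If $t\ge1$, use Lemma \ref{local} on $|x|\le t$, and \eqref{tail2} with \eqref{Bn} on $|x|>t$. Since $\sqrt n=64t/v$,
\begin{align*}
R(W_n)&\le\frac Cv+\frac{C(1+\delta)}{\sqrt v}+C\sqrt n\,(1+\eta+t)e^{-t^2/8}\\
&\le\frac Cv+\frac{C(1+\delta)}{\sqrt v}+C\sqrt n\,\eta.
\end{align*}
Here $1/v\le\sqrt n$ and $1/v\le Ce^{2\delta/3}$, so $1/v\le C\kappa$. By \eqref{par}, $(1+\delta)\sqrt\kappa\le C(1+\ln\kappa+\eta)\sqrt\kappa\le C\Lambda$. Again $R(W_n)\le C\Lambda$.
\end{enumerate}
Also $D(W_n)\le\delta\le\frac32\Lambda$. We have proved, for all $n$ and $\delta$,
\begin{equation}\label{large}
d(W_n)\le C\Lambda\le Ce^{2\delta/3}.
\end{equation}
By \eqref{Psi}, this is the upper bound of Theorem \ref{T2} for $\delta\ge1$.

\subsection{The Remaining Proof}

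Let $n\ge20$ and $\varepsilon=D(W_{\lfloor n/20\rfloor})$. By Lemma \ref{SS}, $D(W_j)\le\varepsilon$ for all $j\ge\lfloor n/20\rfloor$. We show that
\begin{equation}\label{boot}
R(W_n)\le C(1+B_n)\varepsilon.
\end{equation}
This is trivial unless $0<\varepsilon<120^{-10}$, which we now assume.

Split the summands into $20$ blocks of sizes $\lfloor n/20\rfloor$ or $\lceil n/20\rceil$. Then $W_n=\sum c_iU_i$, where $c_i^2\le1/10$ and the $U_i$ are independent normalized sums with densities $f_i\phi$. By \eqref{Hell}, $\P(f_i(G)<1/4)\le4\varepsilon$. As in Lemma \ref{tail},
\[
Q(x):=\frac{p_n(x)}{\phi(x)}=\E\prod_{i=1}^{20}f_i(\xi_i),
\]
where $\xi$ is a standard Gaussian vector conditioned on $\sum c_i\xi_i=x$. The law of $\xi_i$ is $\mathcal N(c_ix,1-c_i^2)$. Its density relative to $\phi$ has squared $L^2(\phi)$ norm
\[
(1-c_i^4)^{-1/2}\exp\Big(\frac{c_i^2x^2}{1+c_i^2}\Big)\le2e^{x^2/10}.
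\]
For $x^2\le8\ln(1/\varepsilon)$, the Cauchy--Schwarz inequality therefore gives
\[
\P(f_i(\xi_i)<1/4)\le3\varepsilon^{1/10}\le1/40,
\]
and so $Q(x)\ge c_0:=4^{-20}/2$.

Now $R(W_n)=\int(Q-1-\ln Q)\phi$. Where $Q\ge c_0$, we have $Q-1-\ln Q\le C(\sqrt Q-1)^2$, so this part is at most $CH(W_n)^2\le C\varepsilon$. Where $Q<c_0$, we have $x^2>8\ln(1/\varepsilon)$ and $Q-1-\ln Q\le\ln^+(1/Q)$. By \eqref{tail2}, this part is at most $C(1+B_n)\varepsilon$. This proves \eqref{boot}.

By \eqref{large}, $B_n\le Ce^{2\delta/3}$, so \eqref{boot} gives the inequality of Theorem \ref{T3}. If $\delta\le1$, that inequality and $\varepsilon\le\delta$ give $d(W_n)\le C\delta$ for $n\ge20$. For $n<20$ the same bound follows from \eqref{main}. By \eqref{Psi}, the upper bound of Theorem \ref{T2} is complete. \e

\section{Sharpness of the Bounds}\label{S5}

\subsection{Completing the Variance}

Let $Y$ be centered, with bounded density $q$ and $\V(Y)\le1$. Put
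\[
d^*(Y)=-\E\ln q(G)-h(Y).
\]
If $\V(Y)=1$, then $d^*(Y)=d(Y)$; this is the identity on which \cite{YL} bases its use of Stein's method. For $0<\varepsilon<1$, let $Y^\varepsilon$ have the law $(1-\varepsilon)P_Y+\varepsilon\mathcal N(0,\sigma^2)$, where $\sigma^2\ge1$ is chosen to make $Y^\varepsilon$ standardized. Gaussian scale mixtures were used in \cite{BCG13} to obtain lower bounds for $D(W_n)$.

\begin{lemma}\label{park}
Let $Y_1,\dots,Y_n$ be independent variables as above, and let $\sum a_i^2=1$. Put $W=\sum a_iY_i$ and $W^\varepsilon=\sum a_iY_i^\varepsilon$, with independent $Y_i^\varepsilon$. Then
\[
d(Y_i^\varepsilon)\le d^*(Y_i)-\ln(1-\varepsilon),\qquad
\liminf_{\varepsilon\to0}d(W^\varepsilon)\ge R(W)+\frac{1-\V(W)}4.
\]
\end{lemma}
\pf The density of $Y_i^\varepsilon$ is at least $1-\varepsilon$ times that of $Y_i$. Since entropy is concave and $h(\sigma G)\ge h(Y_i)$, we have $h(Y_i^\varepsilon)\ge h(Y_i)$. This gives the first bound.

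As $\varepsilon\to0$, $W^\varepsilon\to W$ in law, so $\liminf R(W^\varepsilon)\ge R(W)$. Apply \eqref{DV} to $D(W^\varepsilon)$ with $g(x)=(x^2-\min\{x^2,T\})/4$. Since $\E(W^\varepsilon)^2=1$,
\[
\liminf_{\varepsilon\to0}D(W^\varepsilon)\ge\frac{1-\V(W)}4-\ln\E e^{g(G)}.
\]
The last term tends to $0$ as $T\to\infty$, by dominated convergence. \e

For symmetric $W$ and $s>0$, \eqref{DV} with $g(x)=s|x|$ also gives
\begin{equation}\label{low}
R(W)\ge s\,\E|G|-\ln2-\ln\E e^{sW}.
\end{equation}

\subsection{The Proof of Theorem \ref{T1}(c)}

We may assume that all $a_i>0$. Let $Y_i$ have density $\frac12Ma_ie^{-Ma_i|x|}$, with $M>1$ so large that all variances are at most $1$. Then $d^*(Y_i)=Ma_i\E|G|-1$. Hence
\[
\sum_ia_id(Y_i^\varepsilon)\le M\,\E|G|\qquad(\varepsilon\le1/2).
\]
On the other hand, $\E e^{sW}=(1-s^2/M^2)^{-n}$ for $0<s<M$. Taking $s=M-1$ in \eqref{low} gives
\[
R(W)\ge(M-1)\E|G|-\ln2-n\ln M.
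\]
Apply Lemma \ref{park} and let $M\to\infty$. This shows that no constant less than $1$ is possible in \eqref{main}. For equal weights the variables are i.i.d., which gives the lower bound $\sqrt n$. The upper bound $C\sqrt n$ is \eqref{main}. \e

\subsection{The Lower Bound in Theorem \ref{T2}}

First take $Y\sim\mathcal N(0,1/(1+\delta))$. Then $d^*(Y)=\delta/2$, so Lemma \ref{park} gives
\begin{equation}\label{small}
\mathcal S(n,\delta)\ge\frac{\delta}{4(1+\delta)}.
\end{equation}
By \eqref{Psi}, this settles the case $\delta\le1$.

For $\delta\ge1$, use $\kappa,\eta,\Lambda$ from Section \ref{S4}. Put
\[
M=1+\frac\eta2,\qquad\theta=\frac{e^{1-M}}{\kappa},\qquad
Y\sim(1-\theta)\mathcal N(0,\theta)+\theta\,\mathcal N(0,1/M).
\]
We have $\theta<1$ and $\theta\le1/M\le1$. So $\V(Y)\le1$, and concavity gives $h(Y)\ge\frac12\ln(2\pi e\theta)$. The density of $Y$ is strictly larger than $\theta$ times that of $\mathcal N(0,1/M)$. Therefore, by \eqref{par},
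\[
d^*(Y)<\frac32\ln\frac1\theta+\frac{M-1}2=\frac32\ln\kappa+\eta\le\delta.
\]
Lemma \ref{park} now gives $\mathcal S(n,\delta)\ge R(W)$, where $W$ is $n^{-1/2}$ times a sum of $n$ independent copies of $Y$. For every $\tau$,
\[
\ln\E e^{\tau Y}\le\frac{\theta\tau^2}2+\theta\big(e^{\tau^2/(2M)}-1\big)\le\theta\tau^2e^{\tau^2/(2M)}.
\]
Choose $s=\kappa M/4$ and $\tau=s/\sqrt n\le M/4$. Then
\[
\ln\E e^{sW}\le\theta s^2e^{M/32}=\frac s4\,Me^{1-31M/32}\le\frac{8s}{31}.
\]
We have $\E|G|-8/31>1/2$, and $\kappa\eta=\sqrt n\,\eta$. So \eqref{low} yields
\[
\mathcal S(n,\delta)\ge\frac s2-\ln2\ge\frac\Lambda{16}-\ln2.
\]
By \eqref{small}, also $\mathcal S(n,\delta)\ge1/8$. Together these give $\mathcal S(n,\delta)\ge c\Lambda$. Every $Y^\varepsilon$ used here is a mixture of at most three centered Gaussian laws, so Theorem \ref{T2} is proved.

Finally, if Theorem \ref{T3} held with an exponent $0\le\alpha<2/3$, we would have $\mathcal S(n,\delta)\le C\delta e^{\alpha\delta}$ for $n\ge20$. Letting $n\to\infty$ and then $\delta\to\infty$ contradicts Theorem \ref{T2}. \e

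\subsection{Without the Term $\KL(X\|G)$}

The improvement from $n$ to $\sqrt n$ needs both halves of $d$.

\begin{proposition}\label{reverse}
For every $n$, the supremum of $R(W_n)/R(X_1)$ over i.i.d.\ standardized summands with $0<d(X_1)<\infty$ equals $n$.
\end{proposition}
\pf The upper bound is \eqref{DP}. For the lower bound, take $X_1=Y^\varepsilon$ with $Y\sim\mathcal N(0,1-\varepsilon^{2/3})$, and let $\varepsilon\to0$. Then
\[
R(X_1)\le-\ln(1-\varepsilon)+R(Y)=\varepsilon+O(\varepsilon^{4/3}).
\]
The added component has variance at least $\varepsilon^{-1/3}$, and at least one summand is drawn from it with probability $(1+o(1))n\varepsilon$. With $T=\ln(1/\varepsilon)$, it follows that $\P(|W_n|>T)\ge(1-o(1))n\varepsilon$, while $\P(|G|>T)=o(\varepsilon)$. By \eqref{Hell} and the triangle inequality in $L^2$,
\[
R(W_n)\ge\Big(\sqrt{\P(|W_n|>T)}-\sqrt{\P(|G|>T)}\Big)^2\ge(1-o(1))n\varepsilon.
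\]
\e

\appendix
\section{The Proof of Lemma \ref{local}}\label{App}

We combine two classical devices: Bernoulli decomposition (see \cite{AGKW}) and Cram\'er's exponential tilting. We also use the Berry--Esseen theorem in the following form \cite{vanBeek}. If $\zeta_i$ are independent and centered, with $\Sigma^2=\sum\E\zeta_i^2>0$, then the distribution functions of $\Sigma^{-1}\sum\zeta_i$ and $G$ differ by at most $\Sigma^{-3}\sum\E|\zeta_i|^3$.

Put $K=v^{-1/2}$, $j=\lceil K\rceil$ and $N=n-2j$. Since $t\ge1$, we have $n\ge4096K^4$. Hence $N\ge n/2$ and $Nv\ge2048$. Fix $|x|\le t$. We use $N$ summands to come within $20K$ of $x\sqrt n$, and the other $2j$ to cover the remaining distance.

\medskip\noindent\emph{Step 1: random signs.}
Let $X_i',X_i''$ be copies of $X_1$ and let $\epsilon_i$ be fair signs, all independent. Put $\Delta_i=|X_i'-X_i''|/2$. Then
\[
S=\sum_{i=1}^N\Big(\frac{X_i'+X_i''}2+\epsilon_i\Delta_i\Big)
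\]
has the law of $X_1+\cdots+X_N$. Let $\bar\Delta_i=\Delta_i1_{\{\Delta_i\le K\}}$ and $T=\sum\epsilon_i\bar\Delta_i$. Let $\mathcal F$ be generated by all the $X_i'$, $X_i''$ and $\epsilon_i1_{\{\Delta_i>K\}}$. Given $\mathcal F$, the signs in $T$ are independent and fair, and $S':=S-T$ equals $\E[S|\mathcal F]$.

Since $\E\Delta_i^2=1/2$, we have $\P(\Delta_i>K)\le v/2$. So $\min\{\bar\Delta_i^2,1\}$ has mean at least $v/2$ and variance at most $v$. Also $\E S'^2\le N$. By the Markov and Chebyshev inequalities, the event
\[
\mathcal E=\Big\{|S'|\le3\sqrt N,\quad\sum\bar\Delta_i^2\le4N,\quad\sum\min\{\bar\Delta_i^2,1\}\ge\frac{Nv}4\Big\}
\]
has probability at least $1-\frac19-\frac18-\frac{16}{Nv}\ge\frac12$.

\medskip\noindent\emph{Step 2: tilting.}
Condition on $\mathcal F$ and assume $\mathcal E$. The number $z=x\sqrt n-S'$ satisfies
\[
|z|\le(|x|+3)\sqrt n\le4t\sqrt n\le Nv/8.
\]
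Let $\P_\tau$ have density $e^{\tau T}/\prod\cosh(\tau\bar\Delta_i)$ with respect to the conditional law. Under $\P_\tau$ the signs remain independent, and
\[
\E_\tau T=\sum\bar\Delta_i\tanh(\tau\bar\Delta_i)\ge\frac\tau2\sum\min\{\bar\Delta_i^2,1\}\ge\frac{\tau Nv}8\qquad(0\le\tau\le1).
\]
This mean is odd and continuous in $\tau$. So we can choose $\tau$ with $\E_\tau T=z$ and $|\tau|\le8|z|/(Nv)\le1$.

Under $\P_\tau$, the centered summands of $T$ are bounded by $2K$, and the variance $\Sigma^2$ of $T$ is at most $4N$. If $\Sigma\ge10K$, the Berry--Esseen theorem gives
\[
\P_\tau(|T-z|\le10K)\ge(20\phi(1)-4)\frac K\Sigma\ge\frac{0.4}{\sqrt n}.
\]
If $\Sigma<10K$, Chebyshev's inequality gives $\P_\tau(|T-z|\le20K)\ge3/4$. In both cases, since $\cosh\ge1$, undoing the tilt gives
\[
\P(|T-z|\le20K\mid\mathcal F)\ge\frac{0.4}{\sqrt n}\,e^{-|\tau z|-20K}.
\]
Here $|\tau z|\le16(|x|+3)^2/v$ and $K\le1/v$. Averaging over $\mathcal E$, we obtain
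\begin{equation}\label{near}
\P(|S-x\sqrt n|\le20K)\ge\frac1{\sqrt n}\exp\Big(-C\,\frac{1+x^2}v\Big).
\end{equation}

\medskip\noindent\emph{Step 3: the last $2j$ summands.}
By \eqref{DP}, $B_2\le2R(X_1)$. So \eqref{tail1} shows that the density of $X_1+X_2$ is at least $e^{-C(1+R(X_1))}$ on $[-21,21]$. The $i$-fold convolution of $1_{[-21,21]}$ is at least $1$ on $[-20i,20i]$. This follows by induction, because for $|u|\le20(i+1)$ the intervals $[u-21,u+21]$ and $[-20i,20i]$ overlap in length at least $1$.

Hence the sum of $2j$ summands has density at least $e^{-CK(1+R(X_1))}$ on $[-20K,20K]$. It follows that
\[
p_n(x)\ge\sqrt n\;\P(|S-x\sqrt n|\le20K)\,e^{-CK(1+R(X_1))}.
\]
Together with \eqref{near}, this proves the lemma. \e

\end{document}
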